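# Multi-Agent Concave Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the regret $T^{(d+1)/(d+2)}$ of multi-agent Lipschitz bandits can be lowered when the reward would be easy for one player to optimize. Here $N$ players choose points of $[0,1]^d$, players within distance $\rho$ collide, and the comparator is the best collision-free placement. For concave rewards we determine the minimax regret up to logarithmic factors, for every fixed $N$, $d$ and $\rho\le1/N$. It is $T^{1/2}$ if $N=1$ or $d=1$. Otherwise it is $T^{(d+1)/(d+3)}$ for two players and $T^{(d+2)/(d+4)}$ for three or more. The lower bounds hold for a central controller, and anonymous players who sense collisions attain them. Against the partition and safe-ball comparators of Chakraborty et al. (2026), the same rewards always admit regret $\tilde O(\sqrt T)$. The main lower bound comes from an explicit concave function whose optimal placements fill an open set. We also show that near-optimality dimension zero does not improve the exponent $(d+1)/(d+2)$, even for two players.

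## 1 INTRODUCTION

Sensors gathering around a signal source all prefer the same location, but interfere when they come too close. Chakraborty et al. (2026) model such teams as Lipschitz bandits with collisions. Their protocol seats the players in separate regions, either cells of a partition or safe balls from a packing, and then runs a single-player algorithm in each. They conclude that collisions leave the single-player exponent $(d+1)/(d+2)$ unchanged. Rege et al. (2026) obtain the same exponent against the best $\rho$-separated placement.

A single player can do much better when the reward has a simple shape. Concavity gives regret $\tilde O(\sqrt T)$ in every dimension, and so does a single sharp peak. If a team could always be reduced to separate single-player problems, it would inherit these rates.

We show that distance-threshold collisions prevent this. Players crowding a peak press against each other and form a linkage that can bend. All its positions may be equally good, and the team must then search everywhere the linkage can reach. For concave rewards, the minimax regret is
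$$
\tilde\Theta\big(T^{(k+2)/(k+4)}\big),\qquad k:=\min\{d,\,(N-1)(d-1)\}. \tag{1}
$$
For $d\ge2$ the exponents are as follows.

| Rewards and comparator | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| Lipschitz, best separated placement (known) | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ | $\frac{d+1}{d+2}$ |
| Concave, cells or safe balls (upper bound) | $\frac12$ | $\frac12$ | $\frac12$ |
| Concave, best separated placement | $\frac12$ | $\frac{d+1}{d+3}$ | $\frac{d+2}{d+4}$ |

We make four contributions. First, we prove the lower bound in (1). Second, we match it with decentralized policies. For three or more players, this requires learning a concave function on an arbitrary set while sampling only inside that set. Third, we prove $\tilde O(\sqrt T)$ regret for cells and safe balls, so those comparators are statistically easier than the best separated placement. Fourth, we show that without concavity, a single sharp peak at a known location still forces regret $T^{(d+1)/(d+2)}$ on two players.

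## 2 PRELIMINARIES

### 2.1 Single-Player Bandits on a Continuum

For one player, Lipschitz rewards of near-optimality dimension $z$ admit regret $\tilde O(T^{(z+1)/(z+2)})$ (Kleinberg et al., 2008; Bubeck et al., 2011). A reward that falls at least linearly away from its maximizer has $z=0$. Concave Lipschitz rewards on a convex body admit regret $\tilde O(\sqrt T)$ (Agarwal et al., 2011).

### 2.2 Convex Geometry

We use three classical facts.

- A compact convex $D\subset\mathbb R^d$ satisfies $\operatorname{vol}(D-D)\le\binom{2d}{d}\operatorname{vol}D$ (Rogers and Shephard, 1957).
- An origin-symmetric convex body $W$ and its polar satisfy $\operatorname{vol}W\cdot\operatorname{vol}W^\circ\ge4^d/(d!)^2$ (Mahler, 1939).
- If $q:\mathbb R^d\to\mathbb R$ is convex, an affine minorant of $q$ on a line extends to an affine minorant on $\mathbb R^d$ (Hahn–Banach).

## 3 PROBLEM SETUP AND BENCHMARKS

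### 3.1 Actions, Rewards, and Collisions

Let $\mathcal X=[0,1]^d$ with the Euclidean norm. Fix $N\ge1$, $L>0$ and $0<\rho\le1/N$. In each of $T\ge2$ rounds, the players choose a *placement* $\mathbf x=(x_1,\dots,x_N)\in\mathcal X^N$. A player within distance $\rho$ of another earns zero and observes $\bot$. Every other player $j$ earns and observes an independent reward in $[0,1]$ with mean $\mu(x_j)$. Let $\mathcal C$ be the class of concave $L$-Lipschitz functions $\mu:\mathcal X\to[0,1]$.

In a *decentralized policy*, anonymous players know the parameters and share a clock. Each has private randomness and sees only her own observations. A *controller* chooses the whole placement and sees all observations, so it can simulate any decentralized policy.

### 3.2 Performance Benchmark and Objective

Let $\mathcal F$ be the set of *legal* placements, those with all pairwise distances above $\rho$. It is nonempty because $\rho\le1/N$. Define
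$$
V_\mu(\mathbf x)=\sum_j\mu(x_j),\qquad \mathrm{OPT}(\mu)=\sup_{\mathcal F}V_\mu,\qquad \Delta(\mathbf x)=\mathrm{OPT}(\mu)-V_\mu(\mathbf x).
$$
The regret $R_\mu(T)$ is $T\cdot\mathrm{OPT}(\mu)$ minus the expected total reward. We write $V$ for $V_\mu$ when $\mu$ is clear.

The two benchmarks of Chakraborty et al. (2026) correspond to other choices of $\mathcal F$. In the *partition model*, $\mathcal X$ is divided into boxes, players in the same box collide, and legal placements use $N$ distinct boxes. For the *safe-ball benchmark*, one fixes closed balls, clipped to $\mathcal X$, at mutual distance above $\rho$. Legal placements use $N$ distinct balls.

Constants $c,C>0$, and those in $O(\cdot)$, may depend on $N,d,L,\rho$. The notation $\tilde O$ also hides powers of $\log T$.

## 4 OUR APPROACH: SHARED QUERIES AND TWO SEARCHES

Both of our policies are built from *queries*. A query $(\mathbf x,\delta)$, with $\mathbf x\in\mathcal F$ and $c/T\le\delta\le2N$, returns an estimate of each $\mu(x_j)$. The answer is *correct* if every estimate is within $\delta/N$, in which case it gives $V(\mathbf x)$ within $\delta$. The *cost* of the query is
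$$
\big(1+\delta^{-2}\Delta(\mathbf x)\big)\log T .
$$
A *search* is a deterministic adaptive sequence of queries that ends by naming a legal placement.

**Lemma 4.1 (Decentralization).** *Suppose that whenever all answers are correct, a search has total cost at most $B$ and names a placement with $\Delta\le\varepsilon$. Then a decentralized policy has regret $O(B+\varepsilon T+\log T)$. This holds for all three benchmarks.*

The lemma uses Musical Chairs followed by signalling through deliberate collisions, both standard devices. Such signalling is allowed by the feedback model of Chakraborty et al. (2026), although their protocol does not use it.

Search I learns $\mu$ at all points used by plausible placements. Search II approximates $\mathcal F$ by convex pieces and optimizes within each. Proofs are in Appendices B–F.

## 5 SEARCH I: HALVING THE ERROR ON AN ARBITRARY SET

Let $A$ be the set of points used by nearly optimal placements. Sampling outside $A$ is expensive, and $A$ need not be convex or connected. We therefore cannot rely on sampling midpoints, as is usual for concave functions. The next lemma shows that a rough estimate of $\mu$ already identifies a small sufficient subset of $A$.

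**Lemma 5.1 (Halving Set).** *Let $g:\mathbb R^d\to\mathbb R$ be concave and $L$-Lipschitz, let $\emptyset\ne A\subseteq\mathcal X$, and let $0<\varepsilon\le2$. There are a set $S\subseteq A$ with $|S|\le C\varepsilon^{-d/2}$ and a map $s:A\to S$ with the following property. If $f:\mathbb R^d\to\mathbb R$ is concave, $f\ge g$ everywhere, and $f\le g+\varepsilon$ on $A$, then*
$$
\big|(f-g)(x)-(f-g)(s(x))\big|\le\varepsilon/8\qquad\text{for all }x\in A.
$$

Alternating this lemma with elimination gives a bound that does not depend on the shape of $\mathcal F$.

**Proposition 5.2 (Any Number of Players).** *A decentralized policy has regret $O\big(T^{\frac{d+2}{d+4}}(\log T)^{\frac2{d+4}}\big)$ for every $\mu\in\mathcal C$.*

## 6 SEARCH II: OPTIMIZATION WITHIN CONVEX PIECES

On a convex subset of $\mathcal F$, the team faces an ordinary concave bandit. Sharing an answer costs collisions, so we need a method that makes few queries.

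**Lemma 6.1 (Improvement Step).** *Let $K\subseteq\mathcal F$ be compact and convex, and let $T^{-1/2}\le\varepsilon\le N$. Suppose we are given $\mathbf x_0\in K$ with $V(\mathbf x_0)\ge\max_KV-\varepsilon$ and $\Delta(\mathbf x_0)\le7\varepsilon$. Correctly answered queries of total cost $O(\varepsilon^{-1}\log^4T)$ suffice to find $\mathbf x'\in K$ with $V(\mathbf x')\ge\max_KV-\varepsilon/2$.*

**Proposition 6.2 (Convex Pieces).** *Let $K_1,\dots,K_M\subseteq\mathcal F$ be nonempty, compact and convex. Suppose that for every $\mu\in\mathcal C$ their union contains a placement with $\Delta\le\beta$. Then a decentralized policy has regret $O(\beta T+\sqrt{MT}\log^4T)$ on $\mathcal C$. The constant does not depend on $\beta$, $M$ or the pieces.*

## 7 END-TO-END REGRET GUARANTEES

One piece suffices when $N=1$ or $d=1$. For two players, we use one piece for each direction in a net of the sphere. Proposition 5.2 covers the remaining cases.

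**Theorem 7.1 (Upper Bound).** *With $k$ as in (1), a decentralized policy satisfies $R_\mu(T)\le C\,T^{(k+2)/(k+4)}\log^4T$ for every $\mu\in\mathcal C$.*

For cells and safe balls, the number of pieces does not grow with $T$.

**Theorem 7.2 (Cells and Safe Balls).** *In the partition model, and for the safe-ball benchmark, a decentralized policy has regret $O(\sqrt T\log^4T)$ for every $\mu\in\mathcal C$. Here the constant also depends on the number of regions.*

## 8 MINIMAX LOWER BOUNDS

**Theorem 8.1 (Lower Bound).** *With $k$ as in (1), for every $T$ and every controller there is $\mu\in\mathcal C$, with Bernoulli rewards, such that $R_\mu(T)\ge c\,T^{(k+2)/(k+4)}$.*

We describe the hard instances in units where the collision distance is one.

**Definition 8.2 (Sweeping).** A continuous $f:\mathbb R^d\to\mathbb R$ *sweeps* $Z\subset\mathbb R^d$ if there are a number $v$ and an open axis-parallel cube $Q$ of side $N$ such that:

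1. every $N$-tuple with pairwise distances at least $1$ satisfies $\sum_jf(x_j)\le v$;
2. every point of $Z$ belongs to such a tuple in $Q^N$ with $\sum_jf(x_j)=v$.

If $f$ has negative definite Hessian near $Z$, we can add a bump of width $w$ and height of order $w^2$ anywhere on $Z$ without losing concavity. A $k$-dimensional $Z$ offers about $w^{-k}$ hiding places.

For two players, $f(x)=-\|x\|^2$ sweeps a sphere, because an antipodal pair can rotate. The resulting hard instances are smooth and strongly concave, with condition number at most $3$. Reaching $k=d$ requires a motion that changes the players' individual rewards while keeping their sum fixed.

**Example 8.3 (The Sliding Ladder).** Let $N\ge3$ and $d\ge2$. Write $x=(a,b)\in\mathbb R\times\mathbb R^{d-1}$ and $r=\|b\|$. Put
$$
\sigma(r)=\begin{cases}1-\sqrt{1-r^2},&r\le\frac35,\\ 2r-1,&r\ge\frac35,\end{cases}
\qquad
P(r)=\begin{cases}r^2/2,&r\le\frac35,\\ \frac9{50}+2(r-\frac35),&r\ge\frac35.\end{cases}
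$$
Let $G(u)=u-u^2/2$ on $[-\frac12,\frac12]$, continued along its tangent lines outside this interval. With $u(x)=N-1-a-\sigma(r)$, define
$$
f_1=\min\{\tfrac a2,\tfrac{3a}2\}-P(r),\qquad f_2=\tfrac13-6r,\qquad f_3=G(u(x)),\qquad f=\min\{f_1,f_2,f_3\}.
$$

The first two players act as the ends of a ladder. When the first slides a distance $t$ along the wall $a=0$, she loses $t^2/2$. The middle players can then advance along the axis by $\sigma(t)$, with no change in reward. The last player follows and gains exactly $t^2/2$. She can also roll freely around her neighbor, which supplies the other $d-1$ dimensions.

**Proposition 8.4 (An Open Set of Optimal Locations).** *The function $f$ is concave and sweeps the nonempty open set*
$$
U=\{x:\ r<1/40,\ \ 0<u(x)<1/800\}.
$$
*On $U$ it is smooth with negative definite Hessian.*

Without concavity, a hidden bump can have height proportional to its width, and we recover the full Lipschitz exponent.

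**Theorem 8.5 (A Sharp Peak Does Not Help).** *Let $N=2$ and $d\ge1$. For every $T$ and every controller there is an $L$-Lipschitz $\mu$ that decreases at rate at least $c$ along every ray from the center of $\mathcal X$ and has $R_\mu(T)\ge c\,T^{(d+1)/(d+2)}$.*

## 9 CONCLUSION

Under distance-threshold collisions, concavity lowers the multi-agent Lipschitz exponent to exactly the value in (1). When $d\ge2$, the second and third players each raise the exponent, and further players do not. Cells and safe balls show no such effect.

We have not determined the logarithmic factors or the dependence on $N$ and $\rho$, and we make no claim of computational efficiency. The ladder function has kinks, so the rate for three players with globally smooth, strongly concave rewards remains open.

# Supplementary Material

## Appendix A: Related Work

The model is due to Chakraborty et al. (2026). The closest later work is Rege et al. (2026), whose comparator we use. For sufficiently sparse teams they prove regret $\tilde O(T^{(z+1)/(z+2)})$, where $z$ measures the locations used by nearly optimal placements. They give matching lower bounds over Lipschitz classes, and observe that $z$ can equal $d$ for a single peak. Example 8.3 has $z=d$, so their guarantee on $\mathcal C$ has exponent $(d+1)/(d+2)$. To our knowledge, no better upper bound and no lower bound above $\sqrt T$ was known for $\mathcal C$.

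Lemma 4.1 combines Musical Chairs (Rosenski et al., 2016) with collision signalling (Boursier and Perchet, 2019), as Rege et al. also do. Lemma 6.1 combines the gradually increasing precision of Agarwal et al. (2011) with the volume-doubling argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

The sets used to prove Lemma 5.1 are functional versions of the regions of Macbeath (1952). Their overlap property goes back to Ewald et al. (1970). Arya et al. (2016), building on Dudley (1974), prove the corresponding packing bound for convex bodies. We derive the form we need using the change of variables of Minty (1962). In one dimension, Simchowitz et al. (2018) use the same second-difference scale for adaptive convex regression on an interval. Lemma 5.1 applies this geometry to sampling confined to an arbitrary set.

Hiding a bump is the standard route to continuum-armed lower bounds (Kleinberg, 2004), and bumps of width $\sqrt\varepsilon$ are familiar from the entropy of convex functions (Bronshtein, 1976). The new ingredient is a concave function for which every such bump in an open set raises the optimum.

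## Appendix B: Proof of Lemma 4.1

Fix a public legal placement and call its points *homes*. For $\lceil eN\log(NT)\rceil$ rounds, each unseated player tries a uniformly random home, and stays there once she observes no collision. An unseated player succeeds in each round with probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{eN}$. So, except with probability $1/T$, all players acquire distinct homes, which serve as ranks.

To answer $(\mathbf x,\delta)$, player $j$ plays $x_j$ for $\lceil2N^2\delta^{-2}\log(2NT^2)\rceil$ rounds. She rounds her average to the nearest multiple of $\delta/N$. By Hoeffding's inequality, the result is within $\delta/N$ of $\mu(x_j)$ except with probability $1/(NT^2)$.

The players then exchange these $O(\log T)$-bit numbers on a fixed schedule. Everyone stays home, except that a sender visits the receiver's home to transmit a one. All players now hold the same answer and compute the same next query. When the search ends, they play the named placement.

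A round contributes at most $N$ to the regret, so a query contributes at most a constant times its cost. There are at most $T$ queries. The total failure probability is therefore at most $2/T$, and failures contribute at most $2N$, however the players behave after one. ∎

## Appendix C: Proofs for Search I

### C.1 Halving sets (Lemma 5.1)

Let $q(x)=\|x\|^2-g(x)$ and
$$
W(x)=\{v:\ q(x+v)+q(x-v)-2q(x)\le\varepsilon\}.
$$
This second difference is even and convex in $v$, vanishes at $0$, and is at least $2\|v\|^2$. Thus $W(x)$ is a symmetric convex body inside the unit ball.

Let $q_x$ be $q$ minus a supporting affine function at $x$. It has the same second differences as $q$. Moreover $q_x\ge0$, $q_x(x)=0$, and $q_x\le\varepsilon$ on $x+W(x)$.

**Step 1: oscillation.** Let $x\in A$, $v\in W(x)$ and $y=x+v/16$. By concavity and the hypotheses on $f$,
$$
f(y)-f(x)\le\frac{f(x)-f(x-v)}{16}\le\frac{g(x)+\varepsilon-g(x-v)}{16},\qquad g(y)-g(x)\ge\frac{g(x+v)-g(x)}{16}.
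$$
Since $2g(x)-g(x+v)-g(x-v)\le\varepsilon$, subtracting gives
$$
(f-g)(y)-(f-g)(x)\le\varepsilon/8. \tag{2}
$$

**Step 2: nearby regions are comparable.** Suppose $y\in x+\frac12W(x)$ and $v\in W(x)$. Then $y\pm v/2\in x+W(x)$, so the second difference of $q_x$ at $y$ with step $v/2$ is at most $2\varepsilon$. By convexity in the step, $v/4\in W(y)$. Hence $W(x)\subseteq4W(y)$.

If $y\in x+\frac18W(x)$, this inclusion gives $x\in y+\frac12W(y)$, and we may exchange $x$ and $y$. Therefore
$$
y\in x+\tfrac18W(x)\quad\Longrightarrow\quad\tfrac14W(x)\subseteq W(y)\subseteq4W(x). \tag{3}
$$

**Step 3: a small region has many approximate slopes.** Let
$$
D(x)=\{p:\ q(y)\ge q(x)+\langle p,y-x\rangle-\varepsilon\text{ for all }y\}.
$$
This set is closed and convex. Taking $y=x+p/\|p\|$ shows that $\|p\|\le C$ whenever $p\in D(x)$ and $x\in[-1,2]^d$.

Take $v$ on the boundary of $W(x)$, so that $q_x(x+v)+q_x(x-v)=\varepsilon$. After changing the sign of $v$ if needed, $q_x(x+v)\ge\varepsilon/2$. Then $q_x(x+tv)\ge(t-1)\varepsilon/2$ for all real $t$: use nonnegativity for $t\le1$ and convexity for $t\ge1$.

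By Hahn–Banach there is $p$ with $\langle p,v\rangle=\varepsilon/2$ and $q_x(y)\ge\langle p,y-x\rangle-\varepsilon/2$ for all $y$. If $p_0$ is the slope subtracted in defining $q_x$, then both $p_0$ and $p_0+p$ lie in $D(x)$. So the support function of the symmetric set $D(x)-D(x)$ is at least $\varepsilon/2$ on the boundary of $W(x)$. This means $D(x)-D(x)\supseteq\frac\varepsilon2W(x)^\circ$. The two volume inequalities of Section 2.2 give
$$
\operatorname{vol}D(x)\cdot\operatorname{vol}W(x)\ge c\,\varepsilon^d. \tag{4}
$$

**Step 4: counting.** Consider the compact set $E=\{(x,p):x\in[-1,2]^d,\ p\in D(x)\}$. For two of its points, adding the defining inequalities gives $\langle p-p',x-x'\rangle\ge-2\varepsilon$. If also $x+p=x'+p'$, then $\|x-x'\|^2\le2\varepsilon$. The map $(x,p)\mapsto(x,x+p)$ preserves volume, and $x+p$ is bounded on $E$. By Fubini's theorem, $\operatorname{vol}E\le C\varepsilon^{d/2}$.

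Put $\lambda=1/272$. For $s\in A$, (3) and (4) show that the part of $E$ with $x\in s+\lambda W(s)$ has volume at least $c\varepsilon^d$. So at most $C\varepsilon^{-d/2}$ of the sets $s+\lambda W(s)$ can be pairwise disjoint. Let $S\subseteq A$ be the centers of a maximal disjoint family.

For $x\in A$, choose $s=s(x)\in S$ such that $x+\lambda W(x)$ meets $s+\lambda W(s)$. Applying (3) at a common point gives $W(x)\subseteq16W(s)$ and $W(s)\subseteq16W(x)$. Since $17\lambda=1/16$, the vector $x-s$ lies in both $\frac1{16}W(x)$ and $\frac1{16}W(s)$. Applying (2) in both directions proves the lemma. ∎

### C.2 Elimination (Proposition 5.2)

Extend $\mu$ to $\mathbb R^d$ by $x\mapsto\max_{y\in\mathcal X}(\mu(y)-L\|x-y\|)$. The extension is concave and $L$-Lipschitz. Assume that all answers are correct.

Let $\varepsilon_i=2^{-i}$. Phase $i$ starts with a set $\mathcal F_i\subseteq\mathcal F$, the set $A_i$ of points used by its placements, and a function $m_i$, satisfying
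$$
|m_i-\mu|\le\varepsilon_i\text{ on }A_i,\qquad \sup_{\mathcal F_i}V=\mathrm{OPT}(\mu),\qquad \Delta\le5N\varepsilon_i\text{ on }\mathcal F_i. \tag{5}
$$
Initially $\mathcal F_0=\mathcal F$ and $m_0=0$.

Let $g$ be the pointwise infimum of all concave $L$-Lipschitz functions on $\mathbb R^d$ that are at least $m_i-\varepsilon_i$ on $A_i$. Since $\mu$ is one of them and $A_i\neq\emptyset$, the function $g$ is finite, concave and $L$-Lipschitz. Also $g\le\mu$ everywhere, and $\mu\le g+2\varepsilon_i$ on $A_i$.

Apply Lemma 5.1 with $A=A_i$ and $\varepsilon=2\varepsilon_i$. For each $s\in S$, query a placement of $\mathcal F_i$ that uses $s$, at precision $\varepsilon_i/4$. Call the resulting estimate $\hat\mu(s)$, and set
$$
m_{i+1}(x)=g(x)+\hat\mu(s(x))-g(s(x)).
$$
Its error on $A_i$ is at most $\varepsilon_i/4+\varepsilon_i/4=\varepsilon_{i+1}$.

Let $\mathcal F_{i+1}$ consist of the placements in $\mathcal F_i$ whose value under $m_{i+1}$ is within $3N\varepsilon_{i+1}$ of the supremum over $\mathcal F_i$. Every placement of $\mathcal F_i$ with $\Delta\le N\varepsilon_{i+1}$ survives, and every survivor has $\Delta\le5N\varepsilon_{i+1}$. So (5) is preserved.

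Phase $i$ costs $O(\varepsilon_i^{-d/2-1}\log T)$. Stop at the first $i$ with $\varepsilon_i\le(\log T/T)^{2/(d+4)}$ and name any placement of $\mathcal F_i$. Summing the costs and applying Lemma 4.1 gives the bound. ∎

## Appendix D: Proofs for Search II

### D.1 Improvement step (Lemma 6.1)

Let $n=\dim K\le Nd$. We may assume $n\ge1$. Let $\mathbf x^*$ maximize $V$ on $K$, with value $V^*$. Put
$$
J=1+\lfloor n\log_2(N/\varepsilon)\rfloor,\qquad\tau=\varepsilon/(16J).
$$
Take an $n$-simplex $\Gamma\subseteq K$ of maximum volume, and let $\Gamma_0=(1-\frac\varepsilon N)\mathbf x_0+\frac\varepsilon N\Gamma$. Since $V$ is concave with values in $[0,N]$, we have $V\ge V(\mathbf x_0)-\varepsilon$ on $\Gamma_0$.

Query $\mathbf x_0$ at precision $\tau$, obtaining an estimate $\hat v$ of $V(\mathbf x_0)$. Define levels $\ell_j=\hat v-\tau-\varepsilon-2j\tau$. Then $V\ge\ell_0$ on $\Gamma_0$, and for $j<J$,
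$$
\ell_j\ge V^*-3\varepsilon\ge\mathrm{OPT}(\mu)-10\varepsilon. \tag{6}
$$

**Testing a point.** Let $p$ be the least integer with $2^p\tau\ge N$. To test $\mathbf y$ at level $\ell_j$, query it at precisions $\delta=2^p\tau,\dots,2\tau,\tau$. Reject as soon as the estimate of $V(\mathbf y)$ falls below $\ell_j-\delta$, and accept if this never happens.

Every point with $V\ge\ell_j$ is accepted. An accepted point has $V\ge\ell_{j+1}$, and its value is known within $\tau$. By (6), a query at precision $\delta$ is made only if $\Delta(\mathbf y)\le10\varepsilon+4\delta$. A test therefore costs
$$
O\big((\log T+\varepsilon\tau^{-2}+\tau^{-1})\log T\big)=O(\varepsilon^{-1}\log^3T).
$$

**Growing the simplex.** At step $j$ we have an $n$-simplex $\Gamma_j\subseteq K$ on which $V\ge\ell_j$. Test at level $\ell_j$ every point of $K$ whose barycentric coordinates with respect to $\Gamma_j$ are multiples of $1/(12n)$ in $[-3,3]$. There are $O(1)$ such points.

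If an accepted point has a coordinate of absolute value at least $2$, substitute it for the corresponding vertex to obtain $\Gamma_{j+1}$. This at least doubles the volume, and $V\ge\ell_{j+1}$ on $\Gamma_{j+1}$ by concavity. Otherwise, return the accepted point with the largest final estimate. Since $\operatorname{vol}\Gamma_0=(\varepsilon/N)^n\operatorname{vol}\Gamma$, every step has $j<J$. This proves the cost bound.

**Correctness.** Let $j$ be the last step. Suppose $\mathbf y\in K$ has all coordinates in $[-3,3]$. We claim that some tested point has the form
$$
\mathbf y'=\tfrac{11}{12}\mathbf y+\tfrac1{12}\mathbf z,\qquad\mathbf z\in\Gamma_j.
$$
To find it, multiply the coordinates of $\mathbf y$ by $11/12$ and round the first $n$ of them up to multiples of $1/(12n)$. This adds at most $1/12$ in total. Then increase the last coordinate until the sum is one.

Suppose $\mathbf x^*$ had a coordinate outside $[-3,3]$. The segment from a vertex of $\Gamma_j$ to $\mathbf x^*$ would contain a point $\mathbf y$ whose largest absolute coordinate is $3$. By concavity $V(\mathbf y')\ge\ell_j$, so $\mathbf y'$ would be accepted. It has a coordinate of absolute value at least $32/12>2$, which contradicts termination.

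We may therefore take $\mathbf y=\mathbf x^*$. Then $\mathbf y'$ is accepted, and $V(\mathbf y')\ge V^*-\varepsilon/4$ by (6). The returned point has value at least $V^*-\varepsilon/4-2\tau\ge V^*-\varepsilon/2$. ∎

### D.2 Comparing pieces (Proposition 6.2)

Let $V^\circ$ be the maximum of $V$ over all pieces. Put $\varepsilon_i=N2^{-i}$ and $\varepsilon_*=\max\{\beta,\sqrt{M/T}\}$. We maintain a collection of surviving pieces that includes one attaining $V^\circ$. At the start of phase $i$, each survivor $K$ has a point $\mathbf x_K\in K$ with
$$
V(\mathbf x_K)\ge\max_KV-\varepsilon_i,\qquad V(\mathbf x_K)\ge V^\circ-6\varepsilon_i.
$$
Arbitrary points suffice for $i=0$.

While $\varepsilon_i>\varepsilon_*$, we have $\Delta(\mathbf x_K)\le7\varepsilon_i$, so Lemma 6.1 applies to each survivor. Query each improved point at precision $\varepsilon_{i+1}$. Discard a piece if its estimate is more than $3\varepsilon_{i+1}$ below the largest.

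A piece attaining $V^\circ$ has estimate at least $V^\circ-2\varepsilon_{i+1}$, and no estimate exceeds $V^\circ+\varepsilon_{i+1}$. That piece survives, and every surviving point has value at least $V^\circ-6\varepsilon_{i+1}$.

The total cost is $O(M\varepsilon_*^{-1}\log^4T)$, and any final survivor has $\Delta\le7\varepsilon_*$. Lemma 4.1 completes the proof. ∎

## Appendix E: Global Regret Bounds (Theorems 7.1 and 7.2)

Concavity and $0\le V\le N$ give, for all $\mathbf x,\mathbf y\in\mathcal X^N$ and $\theta\in[0,1]$,
$$
V((1-\theta)\mathbf x+\theta\mathbf y)\ge V(\mathbf x)-N\theta. \tag{7}
$$

**One player.** Apply Proposition 6.2 with the single piece $\mathcal X$.

**One dimension, $N\ge2$.** Let $\theta=1/T$ and take the piece
$$
K=\Big\{\mathbf x\in[0,1]^N:\ x_{j+1}-x_j\ge(1-\theta)\rho+\tfrac\theta{N-1}\text{ for all }j<N\Big\}\subseteq\mathcal F.
$$
Sort any legal placement and mix it, with weight $\theta$, with the equally spaced placement. The result lies in $K$, so $\beta=N/T$ suffices by (7).

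**Two players, $d\ge2$.** Let $\theta=\frac14T^{-2/(d+3)}$. Take a $\sqrt\theta$-net of the unit sphere, of size $M=O(\theta^{-(d-1)/2})$. For each $e$ in the net, put
$$
K_e=\{(x,y)\in\mathcal X^2:\ \langle x-y,e\rangle\ge\rho+\theta\}\subseteq\mathcal F.
$$
For a legal pair $(x,y)$, some $e$ satisfies $\langle x-y,e\rangle\ge\rho(1-\theta/2)\ge\rho-\theta$. There are opposite corners $x',y'$ of $\mathcal X$ with $\langle x'-y',e\rangle=\|e\|_1\ge1$. Since $\rho\le1/2$, we have $(1-4\theta)(\rho-\theta)+4\theta\ge\rho+\theta$. Mixing with $(x',y')$ with weight $4\theta$ therefore lands in $K_e$, and $\beta=8\theta$ suffices. Both $\beta T$ and $\sqrt{MT}$ are $O(T^{(d+1)/(d+3)})$.

**Three or more players, $d\ge2$.** Here $k=d$, and Proposition 5.2 applies. This completes Theorem 7.1.

**Cells and safe balls.** Take as pieces the products of $N$ distinct regions. For cells, first shrink the closure of each box about its center by the factor $1-1/T$. Then $M$ is independent of $T$, and $\beta=N/T$ suffices by (7). This proves Theorem 7.2. ∎

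## Appendix F: Minimax Lower Bounds

Throughout, rewards are Bernoulli with means in $I=[\frac12,\frac12+\frac1{4N}]$. Let $\bar\mu$ be the midpoint of $I$. For $p,p'\in I$ we have $\mathrm{kl}(p,p')\le6(p-p')^2$.

A placement with a collision earns at most $(N-1)(\frac12+\frac1{4N})<\frac N2$ in expectation, which is less than any legal placement earns. Hence every placement has nonnegative regret.

### F.1 Hiding a bump

**Lemma F.1.** *Let $\mu_0,\dots,\mu_M:\mathcal X\to I$, and let $B_1,\dots,B_M$ be disjoint. Suppose that for each $m\ge1$,*
$$
\mu_m=\mu_0\text{ outside }B_m,\qquad|\mu_m-\mu_0|\le\varepsilon,\qquad\mathrm{OPT}(\mu_m)\ge\mathrm{OPT}(\mu_0)+\varepsilon.
$$
*If $M\ge\max\{4N,48NT\varepsilon^2\}$, then every controller has $R_{\mu_m}(T)\ge\varepsilon T/2$ for some $m$.*

*Proof.* Let $n_m$ count the player–round pairs spent in $B_m$. Let $t_m\le\min\{n_m,T\}$ count the rounds in which some player is there. Since $\sum_mn_m\le NT$, some $m$ has $\mathbb E_0n_m\le NT/M\le T/4$.

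By the chain rule, the laws of the full history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le6\varepsilon^2NT/M\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$, so $\mathbb E_mt_m\le T/2$. Under $\mu_m$, a round with no player in $B_m$ earns at most $\mathrm{OPT}(\mu_0)$ and has regret at least $\varepsilon$. ∎

**Rescaling.** Suppose $f$ sweeps $Z$, with value $v$ and cube $Q$. Let $z_1,\dots,z_M\in Z$ be at mutual distance at least $2w$. Let $F_0=f$, and let $F_m-f$ be a continuous bump with values in $[0,h]$ that equals $h$ at $z_m$ and vanishes outside the open ball $B(z_m,w)$.

Let $\phi$ dilate by $1/\rho$ and send the center of $\mathcal X$ to the center of $Q$. Since $\rho\le1/N$, we have $Q\subseteq\phi(\mathcal X)$. Put
$$
\mu_m=\bar\mu+\gamma\,F_m\circ\phi .
$$
In each application, the $F_m$ are bounded and Lipschitz on $\phi(\mathcal X)$, uniformly in $m$ and $w\le1$. So a constant $\gamma>0$ makes every $\mu_m$ $L$-Lipschitz with values in $I$.

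Condition 1 of Definition 8.2 gives $\mathrm{OPT}(\mu_0)\le N\bar\mu+\gamma v$. Now take the tuple through $z_m$ given by condition 2. A slight dilation keeps it in $Q^N$ and makes all its distances exceed one. By continuity, $\mathrm{OPT}(\mu_m)\ge N\bar\mu+\gamma(v+h)$. Lemma F.1 therefore gives
$$
M\ge\max\{4N,48NT\gamma^2h^2\}\quad\Longrightarrow\quad\max_mR_{\mu_m}(T)\ge\gamma hT/2. \tag{8}
$$

### F.2 The ladder (Proposition 8.4)

**Concavity.** The functions $\sigma$ and $P$ are convex and nondecreasing, and $\sigma$ is $2$-Lipschitz. The function $G$ is concave, with slopes in $[\frac12,\frac32]$. Hence $u$, $f_1$, $f_2$, $f_3$ and $f$ are concave.

**Two inequalities.** First,
$$
G(\sigma(r))\le P(r),\qquad\text{with equality for }r\le\tfrac35. \tag{9}
$$
For $r\le\frac35$, both sides equal $\frac12\big(1-(1-\sigma(r))^2\big)=r^2/2$. Beyond $\frac35$, the left side has slope at most $2$.

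Second, any two points $(a,b)$ and $(a',b')$ at distance at least one satisfy
$$
|a-a'|\ge1-\sigma(r+r'). \tag{10}
$$
If $r+r'\ge1$, the right side is nonpositive. Otherwise $|a-a'|\ge\sqrt{1-(r+r')^2}$. It remains to note that $\sigma(t)\ge1-\sqrt{1-t^2}$ on $[0,1]$, because on $[\frac35,1]$ the function $\sigma$ is a chord of this convex function.

**No tuple exceeds $v=(N-2)/3$.** Take a tuple with pairwise distances at least one, ordered so that $a_1\le\dots\le a_N$. Put $\Lambda=\sum_{1<j<N}r_j$. Sum (10) over consecutive pairs. Since $N\ge3$, $\sigma(0)=0$ and $\sigma$ is $2$-Lipschitz,
$$
a_N-a_1\ge N-1-\sigma(r_1)-\sigma(r_N)-4\Lambda .
$$
Equivalently, $u(x_N)\le\sigma(r_1)-a_1+4\Lambda$. The slope bounds on $G$ and (9) give
$$
f_3(x_N)\le G(\sigma(r_1))-\min\{\tfrac{a_1}2,\tfrac{3a_1}2\}+6\Lambda\le-f_1(x_1)+6\Lambda .
$$
Therefore
$$
\sum_jf(x_j)\le f_1(x_1)+\sum_{1<j<N}f_2(x_j)+f_3(x_N)\le\frac{N-2}3 .
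$$

**Every point of $U$ occurs in a tuple of value $v$.** Let $x=(a,b)\in U$ and $u=u(x)$. Put $t=\sqrt{2u-u^2}<1/20$, so that $\sigma(t)=u$. With $e$ a unit vector of $\mathbb R^{d-1}$, take
$$
x_1=(0,te),\qquad x_j=(j-1-u,\,0)\quad(1<j<N),\qquad x_N=x .
$$
Then $x_2-x_1=(1-u,-te)$ and $x_N-x_{N-1}=(\sqrt{1-r^2},b)$, so consecutive points are at distance exactly one. Consecutive first coordinates increase by more than $0.99$, so all other distances exceed one. The tuple lies in $Q=(-\frac12,N-\frac12)\times(-\frac N2,\frac N2)^{d-1}$. Its values are as follows.

| Point | $f_1$ | $f_2$ | $f_3$ | $f$ |
|---|---|---|---|---|
| $x_1$ | $-t^2/2$ | $>0$ | $>3/8$ | $-t^2/2$ |
| $x_j$, $1<j<N$ | $>0.49$ | $1/3$ | $>3/8$ | $1/3$ |
| $x_N$ | $>1/2$ | $>1/6$ | $t^2/2$ | $t^2/2$ |

The sum is $(N-2)/3$, so $f$ sweeps $U$.

**Curvature.** By the last row of the table, on $U$ we have $f=u-u^2/2$ with $u=N-2-a+\sqrt{1-\|b\|^2}$. For a direction $\xi=(\xi_a,\xi_b)$,
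$$
\xi^\top\nabla^2f\,\xi=-\langle\nabla u,\xi\rangle^2+(1-u)\,\xi^\top\nabla^2u\,\xi\le-\langle\nabla u,\xi\rangle^2-(1-u)\|\xi_b\|^2 .
$$
The right side is negative if $\xi_b\ne0$, and equals $-\xi_a^2$ otherwise. ∎

### F.3 Proof of Theorem 8.1

**The case $k\ge1$.** For $N=2$, let $f(x)=-\|x\|^2$. We have $\|x\|^2+\|y\|^2\ge\frac12\|x-y\|^2$, with equality when $y=-x$. So $f$ sweeps the sphere $Z$ of radius $\frac12$, with $Q=(-1,1)^d$. For $N\ge3$, let $f$ be the ladder function and let $Z$ be a closed ball in $U$.

In both cases there is $\kappa>0$ with $\nabla^2f\preceq-\kappa\,\mathrm{Id}$ on a neighborhood of $Z$. For small $w$, the set $Z$ contains $M\ge cw^{-k}$ points $z_m$ at mutual distance at least $2w$.

The function $\psi(x)=(1-\|x\|^2)_+^3$ is $C^2$ and satisfies $-6\,\mathrm{Id}\preceq\nabla^2\psi\preceq6\,\mathrm{Id}$. Define
$$
F_m(x)=f(x)+\frac{\kappa w^2}6\,\psi\Big(\frac{x-z_m}w\Big).
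$$
For small $w$, its Hessian is negative semidefinite on $B(z_m,2w)$, and it equals $f$ outside $B(z_m,w)$. It is concave near every point, hence concave. For $N=2$ we may take $\kappa=1$, which gives $-3\,\mathrm{Id}\preceq\nabla^2F_m\preceq-\mathrm{Id}$.

Here $h=\kappa w^2/6$. Choose $w=c_0T^{-1/(k+4)}$ with $c_0$ a small constant. Then the hypothesis of (8) holds for every $T$, and some $\mu_m\in\mathcal C$ has regret at least $cw^2T=c'\,T^{(k+2)/(k+4)}$.

**The case $k=0$.** Let $\mu_\pm(x)=\bar\mu\pm\varepsilon(x^{(1)}-\frac12)$, where $x^{(1)}$ is the first coordinate and
$$
\varepsilon=\min\{L,\ 1/(4N),\ (48NT)^{-1/2}\}.
$$
Line the players up parallel to the first axis, starting at the better face, with spacing tending to $\rho$. This shows
$$
\mathrm{OPT}(\mu_\pm)\ge N\bar\mu+\tfrac\varepsilon2\big(N-\rho N(N-1)\big)\ge N\bar\mu+\tfrac\varepsilon2 .
$$
The expected earnings of any placement under $\mu_+$ and $\mu_-$ sum to at most $2N\bar\mu$. Its two regrets are therefore nonnegative and sum to at least $\varepsilon$. The two history laws have divergence at most $6NT\varepsilon^2\le1/8$, hence total variation distance at most $1/4$. It follows that $R_{\mu_+}(T)+R_{\mu_-}(T)\ge\frac34\varepsilon T\ge c\sqrt T$. ∎

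### F.4 Proof of Theorem 8.5

Let $f(x)=-\|x\|$. If $\|x-y\|\ge1$, then $f(x)+f(y)\le-1$. For $0<\|x\|<1$, equality holds with $y=x-x/\|x\|$. So $f$ sweeps $Z=\{\frac13\le\|x\|\le\frac23\}$, with $Q=(-1,1)^d$.

For small $w$, choose $M\ge cw^{-d}$ points $z_m\in Z$ at mutual distance at least $2w$, and put
$$
F_m(x)=-\|x\|+\tfrac12\big(w-\|x-z_m\|\big)_+ .
$$
Each $F_m$ is $\frac32$-Lipschitz and decreases at rate at least $\frac12$ along every ray from the origin. Here $h=w/2$. With $w=c_0T^{-1/(d+2)}$ and $c_0$ small, (8) gives regret at least $c\,T^{(d+1)/(d+2)}$. ∎
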